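\documentclass[notitlepage,onecolumn]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{A short proof for the mean and variance of a debiased Monte Carlo estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_0,X_1,\ldots$ be random variables whose means converge to $x_\infty$.
McLeish's estimator $Y$ of $x_\infty$ is a reweighted sum of the increments of
the sequence, cut off at an independent random index that is finite but
unbounded. When the sequence converges in mean square, one summation by parts
writes the error of $Y$ as a sum of orthogonal terms, and the variance formula
follows from the theorem of Pythagoras. A short averaging argument supplies the
converse, completing a simpler proof of Kahal\'e's criterion for finite
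variance. The same argument shows that $Y$ is unbiased whenever it is
integrable. For a constant mean square limit, we deduce that McLeish's series
equals the variance whenever it converges, and that his variance estimator, with
a misprint corrected, is unbiased whenever the variance is finite.\newline
\textbf{Keywords and phrases: }Monte Carlo simulation, unbiased estimation,
random truncation, summation by parts, orthogonal series
\end{abstract}

\section{Introduction}

Suppose that we can simulate any finite number of the approximations
$X_0,X_1,\ldots$ and want the limit $x_\infty$ of their means. Stopping at a
fixed index generally leaves a bias. McLeish (2011) removed it by stopping at an
independent random index and dividing each increment by the probability of
reaching it. His main result has three parts: the resulting estimator $Y$ is
unbiased, its variance is given by an explicit series when $X_n\to x_\infty$ in
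mean square, and this variance has an unbiased estimate. The first part assumes
that $Y$ is integrable and that a sum and an expectation may be interchanged.
The second comes from a formal rearrangement of an infinite double sum of
covariances.

Rhee and Glynn (2015) proved the mean and variance formulas under a summability
condition, allowing a random limit, and Vihola (2018) derived them from a more
general scheme. The closest work to ours is Theorem 2.1 of Kahal\'e (2019),
which gives the variance under a condition that is both necessary and
sufficient. These proofs also start from the double sum, now truncated. To pass
to the limit, Kahal\'e follows Rhee and Glynn in selecting a subsequence along
which the mean square error reaches record lows. He proves a decay estimate on
that subsequence, shows that the truncated estimators are Cauchy along it, and
applies dominated convergence. A second subsequence gives necessity.

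The purpose of this note is to give a shorter route. The double sum appears
because the increments of the sequence are multiplied by correlated weights. If
we sum by parts \emph{before} squaring, the errors of the sequence are
multiplied instead by the increments of the weights, and these are uncorrelated.
Sufficiency, unbiasedness and the variance formula then follow together, with no
subsequence and no estimates. One averaging argument gives necessity, and also
shows that McLeish's interchange assumption is automatic for integrable $Y$.
Only textbook facts about integration and $L^2$ are used.

Part (b) of the theorem below is Kahal\'e's result, and our contribution to it
is the proof. We have not seen parts (a) and (c) in this generality elsewhere.
Some of the ingredients are old. The weights form a familiar martingale, and
expansions in its increments are standard in inverse probability weighting for
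censored data (Robins and Rotnitzky (1992), Tsiatis (2006)). The averaging
argument sharpens Kahal\'e's Proposition A.3 from boundedness to convergence.
The choice of a minimizing index in (c) is a remnant of the device of Rhee and
Glynn.

\section{The debiased sequence, its mean and its variance}

Let $X_0,X_1,\ldots$ be integrable real random variables with
$EX_n\to x_\infty\in\mathbb{R}$. Let $N$ be independent of the sequence, with
values in $\{0,1,2,\ldots\}$ and with $Q_n=P(N\geq n)>0$ for every $n$. Write
$\nabla X_n=X_n-X_{n-1}$ and
\[
Y_n=X_0+\sum_{k=1}^{n}\frac{\nabla X_k}{Q_k},\qquad Y=Y_N,\qquad
w_n=\frac{1}{Q_{n+1}}-\frac{1}{Q_n}\geq 0 .
\]

\begin{theorem}\label{main}
\textup{(a)} If $Y$ is integrable, then $EY=x_\infty$.

\smallskip\noindent
Suppose now that the $X_n$ are square integrable and converge in $L^2$ to
$X_\infty$, which may be constant or random. Put
\[
a_n=E(X_n-X_\infty)^2,\qquad V=\sum_{n=0}^{\infty}a_nw_n\in[0,\infty].
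\]
\textup{(b)} $E(Y-X_\infty)^2=V$. If $V<\infty$, then $EY=x_\infty$ and
$\var(Y)=\var(X_\infty)+V$.

\smallskip\noindent
\textup{(c)} $V=\limsup_{n}T_n$, where
$T_n=\sum_{k=1}^{n}(a_{k-1}-a_k)/Q_k-a_0$.

\smallskip\noindent
\textup{(d)} If $V<\infty$, then $V$ is the mean of the integrable random
variable
\[
\widehat{\sigma}^2=\sum_{n=1}^{N}(\nabla X_n)^2\,\frac{1-Q_n}{Q_n^2}
+2\sum_{1\leq j<n\leq N}\nabla X_j\nabla X_n\,\frac{1-Q_j}{Q_jQ_n}.
\]
\end{theorem}

McLeish's setting is $X_0=x_0$ and $X_\infty=x_\infty$. Write $\mu_n=EX_n$,
$\sigma_n^2=\var(X_n)$ and $\xi_n=(\mu_n+\mu_{n-1})/2$. Then
$a_n=\sigma_n^2+(\mu_n-x_\infty)^2$, so (b) and (c) give his formula
\begin{equation}\label{mcl}
E(Y-x_\infty)^2=\sum_{n=1}^{\infty}
\frac{2(x_\infty-\xi_n)\nabla\mu_n-\nabla\sigma_n^2}{Q_n}-(x_\infty-x_0)^2
\end{equation}
whenever the series has a sum, finite or infinite. In the finite case the left
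side is $\var(Y)$, and (d) estimates it without bias. Examples \ref{osc} and
\ref{misprint} show that the series need not have a sum, and that the printed
form of $\widehat{\sigma}^2$ needs a correction.

\bigskip\noindent\textbf{The orthogonal expansion.}
Put $F_k=I(N\geq k)/Q_k$, so that $F_0=1$ and
$Y=X_0+\sum_{k\geq1}\nabla X_kF_k$. Let $D_k=F_{k+1}-F_k$. For $j\leq k$ we have
$E(F_jF_k)=1/Q_j$, and hence $E(F_jD_k)=0$. It follows that
\begin{equation}\label{orth}
ED_k=0,\qquad E(D_jD_k)=0\quad(j<k),\qquad ED_k^2=E(F_{k+1}D_k)=w_k .
\end{equation}
Since $F_k=0$ for $k>N$, summation by parts leaves no boundary term at infinity.
For any real random variable $C$ it gives
\begin{equation}\label{parts}
Y-C=\sum_{k=0}^{\infty}(C-X_k)D_k ,
\end{equation}
a finite sum at every sample point. Applied to the stopped sequence
$(X_{k\wedge n})_{k\geq0}$ with $C=X_n$, this reads
\begin{equation}\label{stopped}
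Y_{N\wedge n}-X_n=\sum_{k<n}(X_n-X_k)D_k .
\end{equation}
The $D_k$ are bounded functions of $N$. They are therefore independent of the
sequence, and of its limit $X_\infty$ when there is one.

\bigskip\noindent\textbf{The mean: proof of (a).}
Let $p$ be $1$ or $2$. We claim that
\begin{equation}\label{sub}
E|Y|^p<\infty\quad\Longrightarrow\quad
Y_{N\wedge n}\to Y\text{ in }L^p\text{ along a subsequence.}
\end{equation}
By independence,
\[
t_m:=E[\,|Y|^pI(N\geq m)]=\sum_{n\geq m}P(N=n)\,E|Y_n|^p .
\]
The probabilities in this sum add up to $Q_m$, so some $n\geq m$ has
$E|Y_n|^p\leq t_m/Q_m$. For this $n$,
\[
\|Y_{N\wedge n}-Y\|_p=\|(Y_n-Y)I(N\geq n)\|_p
\leq(Q_nE|Y_n|^p)^{1/p}+t_m^{1/p}\leq 2t_m^{1/p}.
\]
Since $t_m\to0$, the claim follows. Now $EY_{N\wedge n}=EX_n$ by (\ref{orth})
and (\ref{stopped}), so the case $p=1$ gives $EY=x_\infty$. \hfill$\square$

\bigskip\noindent\textbf{The variance: proof of (b).}
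Take $C=X_\infty$ in (\ref{parts}). By (\ref{orth}) and independence, the terms
are orthogonal to each other, to the constants and to $X_\infty$, and their
squared norms are $a_kw_k$. If $V<\infty$, the series therefore converges in
$L^2$, necessarily to its pointwise sum $Y-X_\infty$. This sum has squared norm
$V$ and is orthogonal to the constants and to $X_\infty$, which gives all the
assertions of (b).

Conversely, suppose that $E(Y-X_\infty)^2<\infty$. By (\ref{orth}) and
(\ref{stopped}), along the subsequence in (\ref{sub}) with $p=2$,
\[
\sum_{k<n}w_k\,E(X_n-X_k)^2=E(Y_{N\wedge n}-X_n)^2\longrightarrow
E(Y-X_\infty)^2 .
\]
The $k$th term on the left tends to $w_ka_k$, so $V<\infty$ by Fatou's lemma.
\hfill$\square$

\bigskip
The mean and variance are now settled. The last two parts translate the answer
into McLeish's expressions.

\bigskip\noindent\textbf{The series: proof of (c).}
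Let $V_n=\sum_{k<n}a_kw_k$. Collecting terms gives $T_n=V_n-a_n/Q_n\leq V$.
Given $m\leq M$, let $n$ minimize $a_n$ over $m\leq n\leq M$. Then
\[
T_n\geq V_m+a_n\Bigl(\frac{1}{Q_n}-\frac{1}{Q_m}\Bigr)-\frac{a_n}{Q_n}
\geq V_m-\frac{a_M}{Q_m}.
\]
Letting $M\to\infty$ gives $\sup_{n\geq m}T_n\geq V_m$, and then letting
$m\to\infty$ gives $\limsup T_n\geq V$. \hfill$\square$

\bigskip\noindent\textbf{The variance estimator: proof of (d).}
Put $e_n=X_n-X_\infty$, and let $W=e_0^2+\sum_{n=1}^{N}\nabla(e_n^2)/Q_n$ be the
debiased version of the sequence $e_n^2$. Squaring
$Y-X_\infty=e_0+\sum_{n=1}^{N}\nabla X_n/Q_n$ and using
\[
\nabla(e_n^2)=(\nabla X_n)^2+2\nabla X_n\Bigl(e_0+\sum_{1\leq j<n}\nabla X_j\Bigr)
\]
shows that $\widehat{\sigma}^2=(Y-X_\infty)^2-W$. By (\ref{parts}), applied to
the sequence $e_n^2$ with $C=0$, we have $W=-\sum_ke_k^2D_k$. Since
$D_k\leq w_k$ and $ED_k=0$, we have $E|D_k|\leq2w_k$. Hence
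$\sum_kE|e_k^2D_k|\leq2V<\infty$, so $W$ is integrable with mean zero, and (b)
gives $E\widehat{\sigma}^2=V$. \hfill$\square$

\bigskip\noindent\textbf{Note.}
McLeish also mentions general weights $F_n$ with $E(F_n\mid X_{n-1},X_n)=1$,
such as those produced by an adaptive choice of $N$. With his interchange
assumption, unbiasedness for these is the one line
$EY=EX_0+\sum_nE(\nabla X_nF_n)=EX_0+\sum_nE\nabla X_n=x_\infty$. We remove that
assumption only for independent $N$, and Example \ref{adaptive} shows that it
cannot be dropped for adaptive $N$.

\section{Examples}

\begin{example}
Geometric convergence
\end{example}

Let $X_n=b+cr^n$ with $c\neq0$ and $0<|r|<1$. Let $Q_n=q^{n-s}$ for $n\geq s$,
where $0<q<1$ and $s$ is a non-negative integer. Then $w_n=0$ for $n<s$, and for
$q>r^2$ part (b) gives
\[
\var(Y)=\frac{1-q}{q}\sum_{n\geq s}\frac{c^2r^{2n}}{q^{n-s}}
=c^2r^{2s}\,\frac{1-q}{q-r^2},
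\]
in agreement with McLeish. For $q\leq r^2$ the variance is infinite.

\begin{example}
Unbiasedness without absolute convergence or finite variance
\end{example}

Let $Q_n=1/(n+1)$, so that $w_n=1$, and let $X_n=(-1)^n/\sqrt{n+1}$. Here
$\sum|\nabla X_n|=\infty$ and $V=\infty$, so neither Fubini's theorem nor an
$L^2$ argument justifies the interchange. However,
$Y_n=(n+1)X_n-\sum_{k<n}X_k$ is $O(\sqrt{n})$ and $P(N=n)=O(n^{-2})$. Thus $Y$
is integrable, and $EY=0$ by (a).

\begin{example}\label{osc}
A finite variance for which the series oscillates
\end{example}

Keep $Q_n=1/(n+1)$. Let $X_n=1/\sqrt{n+1}$ if $n+1\in\{1,2,4,8,\ldots\}$, and
$X_n=0$ otherwise. Then $\var(Y)=V=2$. Since $a_n/Q_n$ takes each of the values
$0$ and $1$ infinitely often, $T_n$ has the two limit points $1$ and $2$. The
series in (\ref{mcl}) therefore has no sum, and the upper limit in (c) cannot be
replaced by a limit.

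\begin{example}\label{misprint}
The denominator in the variance estimator
\end{example}

The arXiv version of McLeish's paper has $Q_j^2Q_n$ in the double sum of
$\widehat{\sigma}^2$, where we have $Q_jQ_n$. Take $Q_n=2^{-n}$, $X_0=0$,
$X_1=1$ and $X_n=2$ for $n\geq2$. Then $Y$ equals $0,2,6$ with probabilities
$\frac12,\frac14,\frac14$, so $\var(Y)=6$. The estimator in (d) has mean
$1+3+2=6$, whereas the printed one has mean $1+3+4=8$.

\begin{example}\label{adaptive}
An adaptive index
\end{example}

Let $X_0=1$, and at each step let a fair coin either double $X_n$ or replace it
by $0$, so that $EX_n=1$ for all $n$. Let $\tau$ be the first index with
$X_\tau=0$, and let $N=\tau+G$, where $G\geq0$ is an independent geometric
variable. The adaptive probabilities $Q_n=P(N\geq n\mid X_1,\ldots,X_n)$ are
positive, and equal $1$ for $n\leq\tau$. Since $\nabla X_n=0$ for $n>\tau$, we
get $Y=X_\tau=0$, which is integrable but biased.

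\section{Conclusion}

When the truncation index is independent of a sequence converging in mean
square, the error of the debiased estimator is the orthogonal series
$\sum_k(X_\infty-X_k)D_k$. Each approximation $X_k$ contributes its own mean
square error, multiplied by $1/Q_{k+1}-1/Q_k$, and there are no cross terms to
control. For unbiasedness alone, convergence of the means and integrability of
the estimator are enough.

\end{document}
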